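\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\Jt}{\widetilde J}
\newcommand{\dist}{\mathsf d}
\newcommand{\la}{\langle}
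\newcommand{\ra}{\rangle}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Arbitrary limit sets at zero coercivity margin]{Arbitrary limit sets in a continuous model of deep~learning at zero coercivity margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Isobe proved that gradient-flow training of an analytic, continuous-depth, mean-field network with weight decay $\epsilon$ converges whenever an explicit coercivity margin is positive.
We determine what remains of this theorem when the margin is zero.
Every trajectory is still relatively compact, so its $\omega$-limit set is a continuum of critical points.
However, every finite-dimensional continuum occurs.
For each $n$ we construct one analytic network and one loss, with margin exactly $\epsilon-1$, that have the following property.
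Given any continuous curve in a ball of $\R^n$, three data points can be chosen so that, for $\epsilon=1$, training asymptotically traces a copy of this curve in the set of global minimizers.
This happens for an open set of initial data, which contains networks of width one.
In particular, the strict inequality in the parameter-Hessian condition cannot be relaxed, and trajectories that do converge may do so arbitrarily slowly.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A basic question about the training of a neural network is whether its parameters settle down.
For a finite network with analytic activations, finitely many data and weight decay, they do: bounded trajectories of analytic gradient systems converge \cite{Loj}.
Isobe \cite{Isobe} extended this conclusion to networks of infinite depth and width by proving a \L{}ojasiewicz--Simon inequality.
The extension requires a parameter-Hessian condition, namely that a certain margin $a_R$ is positive.
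An example in \cite[Proposition 6.3]{Isobe}, adapted from Park and Pego \cite{ParkPego}, shows that the condition cannot simply be deleted.
That example has $a_R\le-4\epsilon/3$, and it relies on a double-well layer potential and a specially prepared initial law.

This paper concerns the borderline $a_R=0$.
There the layer potentials are still strictly convex, so the double-well mechanism is unavailable, and one might expect analyticity to force convergence at some slower rate.
We show that the training trajectory can instead follow an arbitrary continuous curve, and that this behavior is stable under perturbations of the initial datum.

\subsection{Model and training dynamics}
We use the model of \cite{Isobe}.
Let $I=[0,1]$, let $\cY\subset\R^d$ be compact, and let the data distribution $\mu_0$ be a compactly supported probability measure on $\R^d\times\cY$.
The parameters form an element $\eta=(\eta_t)_{t\in I}$ of the metric space
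\[
\cM\coloneqq L^2(I;\mathcal P_2(\R^m)),\qquad \dist(\eta,\eta')^2\coloneqq\int_0^1W_2^2(\eta_t,\eta'_t)\,dt .
\]
A network is a map $v\colon\R^d\times\R^m\to\R^d$.
We write $X^\eta_{t',t}$ for the flow from depth $t'$ to depth $t$ of the equation $\dot x=\int v(x,\theta)\,d\eta_t(\theta)$, and $X_t^\eta\coloneqq X_{0,t}^\eta$.
For a loss $\ell\colon\R^d\times\cY\to\R$ and $\epsilon>0$, the objective is
\[
J(\eta)\coloneqq L(\eta)+\frac\epsilon2\int_0^1\!\!\int|\theta|^2\,d\eta_t\,dt,\qquad L(\eta)\coloneqq\int\ell(X_1^\eta(x),y)\,d\mu_0(x,y).
\]
The \emph{training trajectory} from $\eta_0\in\cM$ is the curve of maximal slope $(\eta(\tau))_{\tau\ge0}$ for $J$ with $\eta(0)=\eta_0$.
Under the assumption below it exists and is unique \cite[Theorem 2.7]{Isobe}.

\subsection{Main results and assumptions}
The following is \cite[Assumption 1.3]{Isobe}.

\begin{assumption}[Analyticity and growth]\label{ass:main}
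The network $v$ is real-analytic.
The loss is continuous, $|\ell(x,y)|\le C(1+|x|^2)$, and $L\ge0$.
Each compact subset of $\R^d$ has a complex neighborhood on which $\ell$ extends holomorphically in $x$ and continuously in $(x,y)$.
For some $p\in[0,2)$ and $C_{\theta\theta}\ge0$,
\begin{align}
\|D_\theta^jv\|&\le C(1+|\theta|^{(p-j)_+})(1+|x|)&&(j=0,1),\label{eq:g1}\\
\|D_x^iD_\theta^jv\|&\le C(1+|\theta|^{2-j})(1+|x|)^j&&(i\ge1,\ i+j\le2),\label{eq:g2}\\
\|D_\theta^2v\|&\le C_{\theta\theta}(1+|x|^2).\label{eq:g3}
\end{align}
\end{assumption}

Put $\varphi_t^\eta(x,y)\coloneqq\ell(X_{t,1}^\eta(x),y)$.
The \emph{coercivity margin} of \cite{Isobe} is
\begin{equation}\label{eq:margin}
a_R\coloneqq\epsilon-C_{\theta\theta}\sup_{\dist(\eta,\delta_0)\le R}\ \sup_{t\in I}\int|\nabla_x\varphi_t^\eta(X_t^\eta(x),y)|\,(1+|X_t^\eta(x)|^2)\,d\mu_0(x,y).
\end{equation}
For an initial datum $\eta_0$, set $R_0\coloneqq\sqrt{2J(\eta_0)/\epsilon}+1$.
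By \cite[Theorem 1.1]{Isobe}, the training trajectory converges to a critical point if Assumption~\ref{ass:main} holds, $\eta_0\in W^{1,2}(I;\mathcal P_2(D))$ for a bounded set $D$, and $a_{R_0}>0$.

Let $\B\coloneqq\{w\in\R^n:|w|\le1/2\}$.
For $|w|\le1$, let $\iota(w)\in\cM$ be the curve that equals, at every depth, the Dirac mass at $(0,w,\sqrt{1-|w|^2})\in\R^{m-n-1}\times\R^n\times\R$.
The map $\iota$ is a bi-Lipschitz embedding of $\B$ into $\cM$.

\begin{theorem}[Training follows an arbitrary curve]\label{thm:main}
For every $n\ge1$ there exist dimensions $d$ and $m$, a three-point set $\cY$, a network $v$ and a loss $\ell$ with the following property.
For every continuous curve $c\colon[0,\infty)\to\B$ there is a uniform distribution $\mu_0$ on three points such that Assumption~\ref{ass:main} holds and:
\begin{enumerate}
\item $a_R=\epsilon-1$ for every $\epsilon>0$ and every $R\ge1$.
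\item For $\epsilon=1$, every point of $\iota(\B)$ is a global minimizer of $J$.
\item For $\epsilon=1$, there is an open ball $\mathcal U\subset\cM$ such that every training trajectory starting in $\mathcal U$ satisfies
\[
\dist\bigl(\eta(\tau),\iota(c(\sigma(\tau)))\bigr)\le Ce^{-\sigma(\tau)}\qquad(\tau\ge0)
\]
for a continuous, strictly increasing and unbounded function $\sigma$ with $0\le\sigma(\tau)\le\log(C+\tau)$.
The center of $\mathcal U$ is $(\delta_{\theta_0(t)})_{t\in I}$ for a real-analytic function $\theta_0\colon I\to\R^m$.
\end{enumerate}
\end{theorem}

Thus the convergence theorem of \cite{Isobe} applies to this model and to the center of $\mathcal U$ for every $\epsilon>1$, and its conclusion fails at $\epsilon=1$ whenever $c$ has no limit.
Multiplying $\ell$ by a constant moves the threshold to any positive value of $\epsilon$.
The compactness part of the theory does extend to the borderline.

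\begin{proposition}[Compactness at zero margin]\label{prop:compact}
Suppose that Assumption~\ref{ass:main} holds, $\eta_0\in\cM$ and $a_{R_0}\ge0$.
Then the training trajectory from $\eta_0$ is relatively compact, and its $\omega$-limit set is a nonempty, compact, connected set of critical points.
\end{proposition}

Among finite-dimensional sets, there is no further topological restriction.

\begin{corollary}[Arbitrary limit sets and rates]\label{cor:main}
Let $v$ and $\ell$ be as in Theorem~\ref{thm:main} and let $\epsilon=1$.
Each of the following holds, on a nonempty open set of initial data, for some three-point data distribution with $a_R=0$ for all $R\ge1$.
\begin{enumerate}
\item The $\omega$-limit set is $\iota(\Gamma)$, where $\Gamma\subset\B$ is any prescribed nonempty, compact, connected set.
\item The trajectory converges to $\iota(0)$, but $\dist(\eta(\tau),\iota(0))\ge\alpha(\tau)$ for large $\tau$, where $\alpha$ is any prescribed continuous function decreasing to $0$.
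\end{enumerate}
\end{corollary}

The construction also gives a lower bound within the hypotheses of \cite{Isobe}: for a margin $a>0$, the length of a trajectory can grow like a negative power of $a$ (Proposition~\ref{prop:length}).

\subsection{Proof strategy: a degenerating valley}
Let $f$ be a polynomial vector field and let $r$ be a trainable scalar.
The hidden state $z_t$ of a deep network can be penalized for violating the equation $\dot z=rf(\xi_0+z/r^2)$.
After denominators are cleared, the penalty is polynomial, including at $r=0$.
For $r>0$ it vanishes when $z_t=r^2(\xi(t/r)-\xi_0)$, where $\xi$ is the orbit of $f$ from $\xi_0$.
A second penalty copies some coordinates of $\xi(1/r)$ into a parameter $w$.
The zero set therefore contains a bounded curve along which $w$ runs through the entire forward orbit as $r\downarrow0$.
Adding a high power of $r$ tilts this valley, and we show that training descends along it without leaving it.
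A universal polynomial field of Bournez and Pouly \cite{BP} then supplies arbitrary curves.

The weight decay would stop this descent, so the loss has to cancel it to high order.
The main difficulty is to do so without making \eqref{eq:margin} negative.
The margin is a product of global suprema, and every inequality behind it must become an equality on the limit set.
We use norm-preserving layers, for which the weight $1+|x|^2$ is constant, and we align the second derivative of the network with the costate at each of the three data points.

\subsection{Related work}
\paragraph{Convergence in continuous-depth models}
For networks that are linear in the parameters, convergence with weight decay is due to Scagliotti \cite{Scag}.
Without weight decay, convergence is known under Polyak--\L{}ojasiewicz conditions \cite{BPV,MWSB} and, for step-two nilpotent systems, from Brownian initializations \cite{GS}.
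The closest work to ours is \cite{Isobe}, together with the example from \cite{ParkPego} described above.
Relative to that example, Theorem~\ref{thm:main} raises the margin to its largest possible value, replaces one initial datum by an open set, and prescribes the asymptotic behavior.

\paragraph{Nonconvergent gradient flows}
Spiral valleys are the classical source of nonconvergence for $C^\infty$ functions \cite{PdM,AMA}.
There are also nonconvergent bounded solutions of heat equations with smooth nonlinearities \cite{PS}, which Simon's theorem \cite{Simon} excludes in the analytic case.
It is known that analytic functionals on a Hilbert space can violate the \L{}ojasiewicz inequality \cite{HJ,Rupp}.
In our construction all the data are analytic and finite-dimensional, and the winding of the valley is generated by the depth variable.

\paragraph{Techniques}
The orthogonal decomposition around a curve of approximate equilibria in Section~\ref{sec:valley} comes from the theory of slow motion \cite{CP}.
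Splitting a control into a small part and a part with small support is standard in second-order optimal control \cite{BO}.
Antisymmetric layers were proposed, for stability reasons, in \cite{HR}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} sets up the lifted dynamics, and Section~\ref{sec:compact} proves Proposition~\ref{prop:compact}.
Section~\ref{sec:valley} gives a criterion for training to follow a valley.
Section~\ref{sec:network} constructs the network and computes its margin, and Section~\ref{sec:proof} verifies the criterion and proves the main results.
Section~\ref{sec:examples} discusses sharpness and limitations.
Two auxiliary lemmas are proved in Appendix~\ref{sec:app}.

\section{Lifted dynamics and differential estimates}\label{sec:prelim}
\paragraph{Notation}
Let $\Omega=I\times I$ carry the Lebesgue measure, with expectation $\E$, and let $\iint$ denote integration over $I\times\Omega$.
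We set $\cH\coloneqq L^2(I\times\Omega;\R^m)$ and $\cV\coloneqq L^\infty(I\times\Omega;\R^m)$.
The $L^2$, $L^1$ and $L^\infty$ norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$.
Scalar functions act on vectors componentwise, and $\C^k$ is identified with the Euclidean space $\R^{2k}$.

\subsection{The lifted flow}
For $\Theta\in\cH$ let $\Jt(\Theta)\coloneqq J(\Law\Theta)$, where $\Law\Theta=(\Law\Theta_t)_{t\in I}$.
Every element of $\cM$ is such a law.
Denote the state by $X_t^\Theta(x)$ and the costate by $\varpi_t^\Theta(x,y)\coloneqq\nabla_x\varphi_t^{\Law\Theta}(X_t^\Theta(x),y)$.
The costate solves $\dot\varpi_t=-\E[D_xv(X_t,\Theta_t)]^\top\varpi_t$ with $\varpi_1=\nabla_x\ell(X_1,y)$.
Define
\begin{equation}\label{eq:G}
G[\Theta](t,\theta)\coloneqq\epsilon\theta+\int D_\theta v(X_t^\Theta(x),\theta)^\top\varpi_t^\Theta(x,y)\,d\mu_0(x,y).
\end{equation}
We use the following consequences of Assumption~\ref{ass:main}; see \cite[Section 2, Corollary 3.3 and Proposition 5.6]{Isobe}.
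On bounded subsets of $\cH$, the state and the costate are uniformly bounded on $I\times\supp\mu_0$.
The functional $\Jt$ is $C^1$, its gradient $D\Jt(\Theta)_t=G[\Theta](t,\Theta_t)$ is Lipschitz on bounded sets, and the metric slope is $|\partial J|(\Law\Theta)=\|D\Jt(\Theta)\|$.
Moreover, \eqref{eq:g3} and \eqref{eq:margin} give
\begin{equation}\label{eq:convex}
D_\theta G[\Theta](t,\theta)\succeq a_R\,\mathrm{Id}\qquad(\|\Theta\|\le R,\ t\in I,\ \theta\in\R^m).
\end{equation}

Since $\Jt\ge\frac\epsilon2\|\cdot\|^2$, the equation
\begin{equation}\label{eq:flow}
\dot\Theta(\tau)=-D\Jt(\Theta(\tau))
\end{equation}
has a bounded global solution from every point of $\cH$.
The curve $\eta(\tau)=\Law\Theta(\tau)$ has metric speed at most $|\partial J|(\eta(\tau))$, and $\frac d{d\tau}J(\eta(\tau))=-|\partial J|^2(\eta(\tau))$.
Hence it is the training trajectory.
We also note that $\dist(\Law\Theta,\Law\gamma)=\|\Theta-\gamma\|$ whenever $\gamma\in\cH$ depends only on $t$.

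\subsection{Higher derivatives}
We call $v$ \emph{regular} if $D_x^iD_\theta^jv$ is bounded on $\{|x|\le R\}\times\R^m$ for all $R>0$, $i\ge0$ and $j\ge1$.

\begin{lemma}[Differential estimates]\label{lem:diff}
Suppose that Assumption~\ref{ass:main} holds and $v$ is regular.
The following estimates are uniform for $\Theta,\Theta'$ in a bounded subset of $\cH$.
\begin{enumerate}
\item For all $t$ and $\theta$, we have $|G[\Theta]-\epsilon\theta|+\|D_\theta^2G[\Theta]\|\le C$ and $|G[\Theta]-G[\Theta']|\le C\|\Theta-\Theta'\|_1$.
\item Let $\mathcal F$ be $\Jt$ or a coordinate of the terminal state of a data point. Then $\mathcal F$ is smooth on $\cV$. At $\Theta\in\cV$, its first two derivatives are bounded as forms on $\cH$, and
\[
|D^3\mathcal F(\Theta)[h_1,h_2,h_3]|\le C\|h_1\|\,\|h_2\|\,\|h_3\|_\infty .
\]
\item For $\Theta\in\cV$, we have $D^2\Jt(\Theta)[h,h]=\iint h\cdot D_\theta G[\Theta](t,\Theta)h+O(\|h\|_1^2)$.
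\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{sec:app}.

\section{Compactness of the orbit}\label{sec:compact}
The compactness proof in \cite{Isobe} uses contraction at the rate $a_{R_0}$.
We replace it by uniqueness of the minimizer of each layer potential.

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
Let $\Theta(\cdot)$ solve \eqref{eq:flow} with $\Law\Theta(0)=\eta_0$, so that $\|\Theta(\tau)\|\le R_0$.
The function $\tau\mapsto\|D\Jt(\Theta(\tau))\|^2$ is integrable and Lipschitz, hence tends to $0$.
Let $\tau_j\to\infty$, $\Theta_j\coloneqq\Theta(\tau_j)$ and $e_j\coloneqq D\Jt(\Theta_j)$.
Passing to a subsequence, we may assume that $e_j\to0$ a.e.\ and $|e_j|\le\bar e$ with $\bar e\in L^2$.
By \eqref{eq:g1} and \eqref{eq:G}, we have $\epsilon|\Theta_j|\le|e_j|+C(1+|\Theta_j|^{(p-1)_+})$.
Since $p<2$, it follows that
\begin{equation}\label{eq:dom}
|\Theta_j|\le C(1+\bar e).
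\end{equation}

The depth derivatives of $X^{\Theta_j}$ and $\varpi^{\Theta_j}$ are therefore dominated by $C(1+\E\bar e_t^2)\in L^1(I)$.
These functions are also equicontinuous in $(x,y)$, by \eqref{eq:g2}, the Gronwall inequality and the continuity of $\nabla_x\ell$.
Along a further subsequence they converge uniformly on $I\times\supp\mu_0$ to some $X$ and $\varpi$.
Then $G[\Theta_j](t,\cdot)\to\nabla V_t$ locally uniformly, where
\[
V_t(\theta)\coloneqq\frac\epsilon2|\theta|^2+\int\varpi_t\cdot v(X_t,\theta)\,d\mu_0 .
\]
The function $V_t$ is real-analytic, coercive and, by \eqref{eq:convex}, convex.
If it had two critical points, it would be constant on a segment and hence on a line, contradicting coercivity.
So it has exactly one critical point $\theta_*(t)$.

For a.e.\ $(t,\omega)$, the sequence $\Theta_j(t,\omega)$ is bounded and each of its limit points is critical for $V_t$.
Thus $\Theta_j\to\theta_*$ a.e., and in $\cH$ by \eqref{eq:dom}; moreover $D\Jt(\theta_*)=0$.
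This proves relative compactness and the criticality of the limit points.
The $\omega$-limit set of a continuous, relatively compact curve is nonempty, compact and connected.
\end{proof}

\section{Motion along a degenerating valley}\label{sec:valley}
In this section $\epsilon=1$, Assumption~\ref{ass:main} holds, $v$ is regular, and $a_R\ge0$ for all $R$.
Let $r\mapsto\gamma(r)\in\cV$ be a bounded $C^2$ curve defined for small $r>0$.
Let $H_r$ be the bounded self-adjoint operator on $\cH$ that represents $D^2\Jt(\gamma(r))$.

\begin{proposition}[Valley criterion]\label{prop:valley}
Suppose that, for some $A\ge1$ and all sufficiently small $r$,
\begin{enumerate}
\item[(V1)] $\|\gamma'(r)\|\ge1$ and $\|\gamma'(r)\|_\infty+\|\gamma''(r)\|_\infty\le r^{-A}$;
\item[(V2)] $\la H_rh,h\ra\ge r^A\|h\|^2$ for all $h\perp\gamma'(r)$;
\item[(V3)] $\|D\Jt(\gamma(r))\|+\|H_r\gamma'(r)\|\le r^{19A}$;
\item[(V4)] $\la D\Jt(\gamma(r)),\gamma'(r)\ra\ge r^{20A}$.
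\end{enumerate}
Then, for every sufficiently small $r_0$, each solution of \eqref{eq:flow} that starts close enough to $\gamma(r_0)$ in $\cH$ satisfies
\[
\|\Theta(\tau)-\gamma(r(\tau))\|<r(\tau)^{15A}\qquad(\tau\ge0)
\]
for a $C^1$ function $r>0$ with $r_0/2\le r(0)\le2r_0$, $0<-\dot r\le r^2$ and $r(\tau)\to0$.
\end{proposition}

The functional $\Jt$ need not be $C^2$ on $\cH$, so (V2) alone does not control perturbations that are large on a small set.
The nonnegative margin controls them.

\begin{proof}
Throughout, $r$ is small, and we write $\gamma$ and $\gamma'$ for $\gamma(r)$ and $\gamma'(r)$.

\textbf{Step 1 (pointwise monotonicity).}
We claim that $D_\theta G[\gamma](t,\gamma)\succeq r^A\,\mathrm{Id}$ a.e.
Otherwise there are a unit vector $e$, a number $a<r^A$ and a set of positive measure on which $e\cdot D_\theta G[\gamma](t,\gamma)e\le a$.
Any subset of measure $\varepsilon>0$ supports a nonzero function $h\perp\gamma'$ with values in $\R e$, and $\|h\|_1^2\le\varepsilon\|h\|^2$.
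For small $\varepsilon$, Lemma~\ref{lem:diff}(3) contradicts (V2).

By the claim, \eqref{eq:convex} and Lemma~\ref{lem:diff}(1), we have $D_\theta G[\gamma](t,\gamma+k)\succeq(r^A-C|k|)_+\mathrm{Id}$.
Integrating along the segment from $0$ to $k$ gives
\begin{equation}\label{eq:point}
\bigl(G[\gamma](t,\gamma+k)-G[\gamma](t,\gamma)\bigr)\cdot k\ge r^{3A}|k|^2
\end{equation}
for $k$ in any fixed ball, once $r$ is small.
Outside a large fixed ball the left-hand side is at least $|k|^2/2$, because $G[\gamma]-\theta$ is bounded.
So \eqref{eq:point} holds for all $k\in\R^m$.

\textbf{Step 2 (transverse estimate).}
Let $h\perp\gamma'$ and $\|h\|\le r^{15A}$.
Put $h_1\coloneqq h\mathbf 1_{\{|h|\le r^{2A}\}}$ and $h_2\coloneqq h-h_1$, so that $\|h_2\|_1\le r^{-2A}\|h\|^2$.
Using Lemma~\ref{lem:diff}(1), replace $G[\gamma+h]$ by $G[\gamma+h_1]$ on the set $\{|h|\le r^{2A}\}$, and by $G[\gamma]$ on its complement.
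With \eqref{eq:point} this gives
\[
\la D\Jt(\gamma+h)-D\Jt(\gamma),h\ra\ge\la D\Jt(\gamma+h_1)-D\Jt(\gamma),h_1\ra+r^{3A}\|h_2\|^2-C\|h_2\|_1\|h\|.
\]
By Lemma~\ref{lem:diff}(2), the first term on the right is at least $\la H_rh_1,h_1\ra-Cr^{2A}\|h_1\|^2$.
The component of $h_1$ along $\gamma'$ has norm $|\la h_2,\gamma'\ra|/\|\gamma'\|\le r^{-3A}\|h\|^2$.
Hence (V2) gives $\la H_rh_1,h_1\ra\ge r^A\|h_1\|^2-Cr^{-3A}\|h\|^3$.
Combining these bounds with (V3), we obtain
\begin{equation}\label{eq:trans}
\la D\Jt(\gamma+h),h\ra\ge\tfrac12r^{3A}\|h\|^2-r^{19A}\|h\|.
\end{equation}

\textbf{Step 3 (tangential estimate).}
For the same $h$, Taylor's formula and Lemma~\ref{lem:diff}(2) give
\begin{equation}\label{eq:tang}
|\la D\Jt(\gamma+h)-D\Jt(\gamma),\gamma'\ra|\le\|H_r\gamma'\|\,\|h\|+C\|\gamma'\|_\infty\|h\|^2=o(r^{20A}).
\end{equation}
The inequality is first obtained for $h\in\cV$ and extends to $h\in\cH$ by density.

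\textbf{Step 4 (invariance of the tube).}
The function $(\Theta,r)\mapsto\la\Theta-\gamma(r),\gamma'(r)\ra$ has $r$-derivative $-\Delta$, where $\Delta\coloneqq\|\gamma'\|^2-\la\Theta-\gamma,\gamma''\ra$.
When $\|\Theta-\gamma\|\le r^{15A}$, we have $1/2\le\Delta\le2r^{-2A}$.
By the implicit function theorem, a solution starting near $\gamma(r_0)$ can be written as
\[
\Theta(\tau)=\gamma(r(\tau))+h(\tau),\qquad h\perp\gamma'(r),\qquad\|h\|<r^{15A},
\]
with $r(0)$ near $r_0$.
This decomposition continues as long as $r$ is small and positive and the strict inequality holds.
Differentiating it gives
\[
\Delta\,\dot r=-\la D\Jt(\Theta),\gamma'\ra,\qquad\tfrac12\tfrac d{d\tau}\|h\|^2=-\la D\Jt(\Theta),h\ra.
\]
From (V1), (V3), (V4) and \eqref{eq:tang} we get
\begin{equation}\label{eq:speed}
\tfrac14r^{22A}\le-\dot r\le4r^{18A}.
\end{equation}
So $r$ decreases and cannot reach $0$ in finite time.
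At a first time with $\|h\|=r^{15A}$, the estimates \eqref{eq:trans} and \eqref{eq:speed} would give
\[
\frac d{d\tau}\log\frac{\|h\|}{r^{15A}}\le-\tfrac12r^{3A}+r^{4A}+60Ar^{18A-1}<0,
\]
which is impossible.
The decomposition is therefore global, and \eqref{eq:speed} gives the remaining assertions.
\end{proof}

\section{The network and its coercivity margin}\label{sec:network}
Fix a nonconstant polynomial vector field $f$ on $\R^N$, with $N\ge n$, and an integer $l\ge0$.
Let $\Pi\colon\R^N\to\R^n$ be the projection onto the first $n$ coordinates.

\begin{definition}[Admissible orbit]
A solution $\xi\colon[0,\infty)\to[-1,1]^N$ of $\xi'=f(\xi)$ is \emph{admissible} if $|\Pi\xi|\le3/4$ and the fundamental matrix of $\zeta'=Df(\xi)\zeta$ from time $T'$ to time $T$ has norm at most $C(1+T)^l$ whenever $0\le T'\le T$.
\end{definition}

We construct $v$ and $\ell$ from $n$, $f$ and $l$ alone.
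An admissible orbit enters only through its initial value $\xi_0$, which is stored in one input.
Set
\begin{equation}\label{eq:exponents}
b\coloneqq2\deg f,\qquad A\coloneqq2(b+l+2)+1,\qquad K\coloneqq20A.
\end{equation}
Two more constants are chosen below: first a large $\lambda$, and then a small $\delta$.

\subsection{Building blocks}
Let $P_k$ be the Taylor polynomial of $\arcsin$ of degree $2k+1$, and let $\psi_k\coloneqq P_k\circ\sin$.
For $0<|y|<1$ we have $1\le P_k'(y)<(1-y^2)^{-1/2}$.
Hence $|\psi_k'|\le1$, and $\psi_k'\ge\cos$ on $[-\pi/2,\pi/2]$.
The derivative $\psi_k'$ equals $1$ only on $2\pi\mathbb Z$ and $-1$ only on $\pi+2\pi\mathbb Z$.
Moreover, $1-\psi_k'$ vanishes at $0$ to order exactly $2k+2$.

Write $P\coloneqq P_K$ and $\psi\coloneqq\psi_K$, and define the periodic analytic functions
\[
g_0(y)\coloneqq\int_0^y\Bigl(\frac{\psi(\lambda y')}{2\lambda}+\frac{\psi(2\lambda y')}{4\lambda}\Bigr)dy',\qquad S(y)\coloneqq\frac{\psi_{K+1}(\lambda y)}\lambda .
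\]
We have $0\le g_0\le C\lambda^{-2}$ and $|g_0'|\le C\lambda^{-1}$, with $C$ independent of $\lambda$.
Since $g_0''(y)=\frac12(\psi'(\lambda y)+\psi'(2\lambda y))$, the properties above give
\begin{equation}\label{eq:g0}
-1<\min g_0''\le g_0''\le1,\qquad|S''|\le C_\lambda(1-g_0'').
\end{equation}
They also give
\begin{equation}\label{eq:flat}
\psi(y)-y,\quad S(y)-y,\quad g_0(y)-\tfrac12y^2\ =\ O(y^{2K+3})\qquad(y\to0).
\end{equation}

On any Euclidean space, let $\nu(x)\coloneqq2x/(1+|x|^2)$.
This map is analytic, $|\nu|\le1$, and $\|D^j\nu(x)\|\le C_j(1+|x|)^{-j-1}$.
On the unit sphere it is the identity, and its derivative there is the tangential projection.

The parameter is $\theta=(u,s)$, where $u=(u^f,u^w)\in\R^N\times\R^n$ and $s\in\R^{n+2}$.
Set $g(u)\coloneqq\sum_jg_0(u_j)$.
Let $\rho=\rho(s)\in\R$ be the first coordinate of $\nu(s)$, and let $w=w(s)\in\R^n$ be the next $n$ coordinates.
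By the choice of $b$, the map
\[
F(z,\xi,\rho,w)\coloneqq\bigl(\rho^{b+1}f(\xi+\rho^{-2}z),\ \rho^{b+2}(w-\Pi\xi)\bigr)\in\R^N\times\R^n
\]
is a polynomial divisible by $\rho$.
For $q=(q^f,q^w,q^0)\in\R^N\times\R^n\times\R^N$, define
\begin{align*}
\cR(q,\theta)&\coloneqq\rho^bS(u)-F(P(q^f),q^0,\rho,w),&
\Lambda(q,\theta)&\coloneqq|\cR(q,\theta)|^2+\rho^K,\\
\cT(q)&\coloneqq\Pi P(q^f)-P(q^w).
\end{align*}

The variable $q$ is read from a state in $(\C^2)^M$, where $M\coloneqq2N+n$.
For $x\in(\C^2)^M$ and $z\in\R^M$, put
\[
q_j(x)\coloneqq2M\re\bigl(\nu(x)_{j,1}\overline{\nu(x)_{j,2}}\bigr),\qquad\mathsf e(z)\coloneqq M^{-1/2}\bigl(\cos\tfrac{z_j}2,\sin\tfrac{z_j}2\bigr)_{j=1}^M .
\]
The map $q$ is bounded, it is invariant under $x\mapsto e^{i\phi}x$, and $q(\mathsf e(z))=\sin z$.
Let $\mathsf A(u)$ be the real antisymmetric matrix that acts by $(x_{j,1},x_{j,2})\mapsto\frac{u_j}2(-x_{j,2},x_{j,1})$ for $j\le N+n$, and by zero for larger $j$.
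Finally, let $\Sigma(x)\coloneqq\sum_{j,k}x_{j,k}^2\in\C$, without complex conjugation.

\subsection{Network, loss and data}
The state has three blocks,
\[
x^{(1)}=(x_0,\hat x)\in\R\times\R^{n+2},\qquad x^{(2)}\in(\C^2)^M,\qquad x^{(3)}\in\C .
\]
The network acts on each block separately.
With $\Phi(\theta)\coloneqq\frac\pi2s+g(u)\nu(s)$, its components are
\begin{align*}
v^{(1)}(x,\theta)&\coloneqq\bigl(-\Phi(\theta)\cdot\hat x,\ x_0\Phi(\theta)\bigr),\\
v^{(2)}(x,\theta)&\coloneqq i\bigl(g(u)-\delta\Lambda(q(x),\theta)\bigr)x+\mathsf A(u)x,\\
v^{(3)}(x,\theta)&\coloneqq ig(u)x .
\end{align*}
Each component preserves the norm of its block.
The block losses are
\begin{align*}
\ell_1(x)&\coloneqq\tfrac2\pi P(\nu(x)_0),\\
\ell_2(x)&\coloneqq\tfrac1{10}\re\bigl(e^{i\pi/4-2i\delta|\cT(q(x))|^2}\,\Sigma(\nu(x))\bigr),\\
\ell_3(x)&\coloneqq-\bigl(1-\tfrac2\pi\bigr)P(\im\nu(x))-\tfrac1{10}\re\bigl(e^{i\pi/4}\nu(x)^2\bigr).
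\end{align*}
Choose three distinct labels $y_1,y_2,y_3$, and set $\ell(x,y_j)\coloneqq3\ell_j(x^{(j)})+C_\ell$.
The constant $C_\ell$ makes $\ell$ positive; we omit it from all values of $J$.
The input with label $y_j$ vanishes outside the $j$th block, where it equals the unit vector
\[
(1,0)\quad(j=1),\qquad\mathsf e(0,0,\arcsin\xi_0)\quad(j=2),\qquad1\quad(j=3).
\]
Let $\mu_0$ be uniform on these three input--label pairs.

For $\Theta=(u,s)\in\cH$, put $z_t=(z_t^f,z_t^w)\coloneqq\int_0^t\E u_{t'}\,dt'$ and $U\coloneqq\iint g(u)$.
The second data point moves along $e^{i\phi_t}\mathsf e(z_t,\arcsin\xi_0)$, where $\phi_0=0$ and $\dot\phi_t=\E[g-\delta\Lambda]$.
The third ends at $e^{iU}$.
Let $\vartheta\in[0,\pi]$ be the angle between the initial and terminal states of the first.
That point moves on the unit sphere with speed at most $\E|\Phi|$, so
\begin{equation}\label{eq:angle}
\vartheta\le\tfrac\pi2\|s\|_1+U .
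\end{equation}
Define $\beta(y)\coloneqq\frac1{10}\cos(\frac\pi4+2y)$ and
\[
Q\coloneqq\iint\Bigl(\bigl|\rho^bS(u)-F(\psi(z^f),\xi_0,\rho,w)\bigr|^2+\rho^K\Bigr)+\bigl|\Pi\psi(z_1^f)-\psi(z_1^w)\bigr|^2 .
\]
Evaluating the three losses gives
\begin{equation}\label{eq:J}
\Jt(\Theta)=\tfrac\epsilon2\|\Theta\|^2+\tfrac2\pi\psi(\tfrac\pi2-\vartheta)-\bigl(1-\tfrac2\pi\bigr)\psi(U)+\beta(U-\delta Q)-\beta(U).
\end{equation}
The quantity $Q$ is bounded independently of $\Theta$, $\xi_0$ and $\delta$.
We take $\lambda$ so large and $\delta$ so small that $U$ and $\delta Q$ always lie in $[0,1/10]$.
On $[-1/10,1/10]$ we have
\begin{equation}\label{eq:beta}
-\tfrac15\le\beta'<0,\qquad(\log|\beta'|)'(y)=2\cot(\tfrac\pi4+2y)\ge1.
\end{equation}

\subsection{Computation of the margin}
\begin{lemma}[The parameter Hessian]\label{lem:hess}
For $\lambda$ large and then $\delta$ small, $v$ is regular and Assumption~\ref{ass:main} holds with $p=1$ and $C_{\theta\theta}=1/2$.
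\end{lemma}
\begin{proof}
The losses are bounded and analytic.
Regularity, \eqref{eq:g1} and \eqref{eq:g2} follow from the periodicity of $g_0$ and $S$ and the bounds on the derivatives of $\nu$.
Since $|x|\le\frac12(1+|x|^2)$, it remains to prove $\|D_\theta^2v\|\le|x|$.
The norm of a symmetric bilinear map on a Euclidean space is attained on the diagonal.
It therefore suffices to show, for $h=(h_u,h_s)\in\R^m$, that
\begin{equation}\label{eq:two}
|D^2\Phi[h,h]|\le|h|^2,\qquad|D_\theta^2(g-\delta\Lambda)[h,h]|\le|h|^2;
\end{equation}
the third block is covered by \eqref{eq:g0}.

\textbf{First block.}
We have $D^2\Phi[h,h]=\alpha_1\nu+\alpha_2D\nu[h_s]+gD^2\nu[h_s,h_s]$, where $|\alpha_1|\le|h_u|^2$ and $|\alpha_2|\le C\lambda^{-1}|h_u|$.
Differentiating the identity $1-|\nu|^2=\bigl(\frac{1-|s|^2}{1+|s|^2}\bigr)^2$ gives $|\nu\cdot D\nu[h_s]|\le C\sqrt{1-|\nu|^2}\,|h_s|$.
By Young's inequality,
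\[
|\alpha_1\nu+\alpha_2D\nu[h_s]|^2\le|\nu|^2|h_u|^4+(1-|\nu|^2)|h_u|^4+C\lambda^{-2}|h_u|^2|h_s|^2 .
\]
Hence $|D^2\Phi[h,h]|\le|h_u|^2+C\lambda^{-2}|h_s|^2$.
We fix $\lambda$ so that the first bound in \eqref{eq:two} holds.

\textbf{Second block.}
The Hessian $D_\theta^2\Lambda(q(x),\theta)$ is bounded and $\min g_0''>-1$.
So $D_\theta^2(g-\delta\Lambda)[h,h]\ge-|h|^2$ for small $\delta$.
For the upper bound, let $h_j$ be the coordinates of $h_u$, and put $k_j\coloneqq\rho^bS'(u_j)h_j$.
Since $|\cR|\le C|\rho|$, the second part of \eqref{eq:g0} gives
\begin{align*}
(D_\theta\cR_j[h])^2&\ge\tfrac12k_j^2-C|h_s|^2,\\
|\cR_j\,D_\theta^2\cR_j[h,h]|&\le C\bigl((1-g_0''(u_j))h_j^2+|k_j||h_s|+|h_s|^2\bigr).
\end{align*}
We absorb the mixed term into $\frac12k_j^2$ and include the term $\rho^K$, which depends only on $s$.
This yields
\[
D_\theta^2\Lambda[h,h]\ge-C\Bigl(\sum_j(1-g_0''(u_j))h_j^2+|h_s|^2\Bigr)=-C\bigl(|h|^2-D^2g[h,h]\bigr).
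\]
Thus $|h|^2-D_\theta^2(g-\delta\Lambda)[h,h]\ge(1-C\delta)(|h|^2-D^2g[h,h])\ge0$ for small $\delta$.
\end{proof}

The third block, at $u=0$ and $|x|=1$, shows that $1/2$ is the optimal constant in \eqref{eq:g3}.

\begin{proposition}[Exact margin]\label{prop:margin}
For $\delta$ small, $a_R=\epsilon-1$ for all $R\ge1$ and $\epsilon>0$.
\end{proposition}
\begin{proof}
Let $\varpi^j_t$ be the costate of the $j$th block with the loss $\ell_j$.
All three states have norm one, so \eqref{eq:margin} reads
\[
a_R=\epsilon-\sup_{\|\Theta\|\le R}\ \sup_{t\in I}\bigl(|\varpi_t^1|+|\varpi_t^2|+|\varpi_t^3|\bigr).
\]
The flows of the first and third blocks are linear isometries, and $\ell_1$ and $\ell_3$ have zero normal derivative on the unit sphere.
Therefore
\begin{equation}\label{eq:p13}
|\varpi_t^1|=\tfrac2\pi\psi'(\tfrac\pi2-\vartheta),\qquad|\varpi_t^3|=\bigl(1-\tfrac2\pi\bigr)\psi'(U)-|\beta'(U)|.
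\end{equation}
In the second formula we used \eqref{eq:beta} and $(1-\frac2\pi)\cos\frac1{10}>\frac15$.

For the second block, let $O_{t,t'}$ be the real orthogonal flow generated by $\mathsf A(\E u)$.
Since $q$ is phase invariant, the flow of $v^{(2)}$ from depth $t$ to $t'$ maps any point $x$ to a phase multiple of $O_{t,t'}x$.
Since $\Sigma$ is invariant under real orthogonal maps, the terminal loss of a point $x$ at depth $t$ is
\[
\tfrac1{10}\re\bigl(e^{i\chi_t-2i\delta Q_t(x)}\Sigma(\nu(x))\bigr),
\]
where $\chi_t\in\R$ does not depend on $x$, and
\[
Q_t(x)\coloneqq\int_t^1\E|\cR(q(O_{t,t'}x),\Theta_{t'})|^2\,dt'+|\cT(q(O_{t,1}x))|^2 .
\]

Now let $x$ be the actual state, which is a phase multiple of a real unit vector.
At this point $|\Sigma\circ\nu|$ attains its maximum $1$, so its gradient vanishes.
Also $d\log\Sigma=2\sum\bar x_{j,k}\,dx_{j,k}$ there, so the gradient of $\frac12\arg\Sigma$ is $ix$.
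Hence
\[
\varpi_t^2=\beta'(U-\delta Q)\,\bigl(ix-\delta\nabla Q_t(x)\bigr).
\]
Phase invariance gives $\nabla Q_t(x)\perp ix$.
The Cauchy--Schwarz inequality gives $|\nabla Q_t(x)|^2\le CQ_t(x)\le CQ$, with $C$ independent of $\delta$, $\xi_0$ and $\Theta$.
By \eqref{eq:beta},
\begin{equation}\label{eq:p2}
|\varpi_t^2|\le|\beta'(U)|\,e^{-\delta Q}\sqrt{1+C\delta^2Q}\le|\beta'(U)|
\end{equation}
as soon as $C\delta\le2$.

Adding \eqref{eq:p13} and \eqref{eq:p2}, we see that the sum of the three norms is at most $1$.
At $\iota(0)$, which has norm one, we have $U=Q=0$ and $\vartheta=\pi/2$, and the sum equals $1$.
\end{proof}

From now on $\delta$ is fixed.
Since $a_R$ is nonincreasing in $R$, we have $a_R\ge0$ for all $R$ when $\epsilon=1$.

\begin{lemma}[Global minimizers]\label{lem:min}
For $\epsilon=1$, we have $J\ge1/2$, with equality at $\iota(w)$ for all $|w|\le1$.
\end{lemma}
\begin{proof}
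At $\iota(w)$ we have $u=0$ and $\rho=0$, so $U=Q=0$, $\vartheta=\pi/2$ and $J=1/2$.

For the lower bound, note that $\psi(y)\ge y$ on $[-\pi/2,0]$, and that $\psi(y)\ge\sin y\ge y-y^2/\pi$ on $[0,\pi/2]$.
The function $y-y_+^2/\pi$ is increasing on $(-\infty,\pi/2]$, and \eqref{eq:angle} gives $\frac\pi2-\vartheta\ge\frac\pi2(1-\|s\|)-U$.
Therefore
\[
\tfrac2\pi\psi(\tfrac\pi2-\vartheta)\ge1-\|s\|-\tfrac2\pi U-\tfrac12(1-\|s\|)^2=\tfrac12-\tfrac12\|s\|^2-\tfrac2\pi U .
\]
Insert this in \eqref{eq:J}, and use $\psi(U)\le U\le\frac12\|u\|^2$ and $\beta(U-\delta Q)\ge\beta(U)$.
\end{proof}

\section{The valley and the long-time behavior}\label{sec:proof}
Let $\epsilon=1$, and let $\xi$ be an admissible orbit with $\xi(0)=\xi_0$.
For small $r>0$, put $w_r\coloneqq\Pi\xi(1/r)$ and define $\gamma(r)=(u,s)$ by
\begin{equation}\label{eq:gamma}
u_t^f=rf(\xi(t/r)),\qquad u_t^w=r^2(w_r-\Pi\xi_0),\qquad s_t=\bigl(r,\,w_r,\,\sqrt{1-r^2-|w_r|^2}\bigr).
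\end{equation}
This function depends only on $t$, and it is analytic in $t$.

\begin{proposition}\label{prop:verify}
The curve \eqref{eq:gamma} satisfies \textup{(V1)--(V4)} with the exponent $A$ in \eqref{eq:exponents}.
\end{proposition}

We prove this by comparing $\Jt$ with a functional that is exactly minimized along $\gamma$.

\subsection{The second variation of the principal part}
Define
\begin{align*}
E&\coloneqq\tfrac12\|s\|^2+\tfrac12-\tfrac2\pi(\vartheta-U),\\
Q_0&\coloneqq\|\cR_0\|^2+|\Pi z_1^f-z_1^w|^2,\qquad\cR_0\coloneqq\rho^bu-F(z^f,\xi_0,\rho,w),\\
J_0&\coloneqq E+\beta(U-\delta Q_0)-\beta(U).
\end{align*}
These functionals are smooth on a $\cV$-neighborhood of the set where $u=0$ and $s$ is a constant unit vector.
By \eqref{eq:angle}, we have $E\ge\frac12\iint(|s|-1)^2\ge0$.
If $s$ is a constant unit vector, then $\Phi=(\frac\pi2+g(u))s$, so $\vartheta=\frac\pi2+U$ and $E=0$ for every $u$.

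At $\gamma(r)$ we have $z_t^f=r^2(\xi(t/r)-\xi_0)$, and hence $Q_0=0$.
Thus $\gamma$ is a curve of local minimizers of $J_0$, and
\begin{equation}\label{eq:null}
DJ_0(\gamma(r))=0,\qquad D^2J_0(\gamma(r))[\gamma'(r),\cdot\,]=0 .
\end{equation}

Given a constant unit vector $s$ and $h=(h_u,h_s)\in\cH$, let $\bar h$ be the orthogonal projection of $\iint h_s$ onto $s^\perp$, and let $\tilde h\coloneqq h_s-\bar h$.

\begin{lemma}[Coercivity of the first block]\label{lem:E}
If $s$ is a constant unit vector and $\|u\|_\infty$ is small, then $D^2E(u,s)[h,h]\ge\frac1{10}\|\tilde h\|^2$.
\end{lemma}
\begin{proof}
The direction $(h_u,\bar h)$ is tangent to a manifold of minimizers of $E$, so it lies in the null space of $D^2E(u,s)$.
We may thus take $h=(0,\tilde h)$.
By Lemma~\ref{lem:diff}(2), it suffices to prove the bound at $u=0$ with the constant $1-\frac\pi4>\frac15$.

Perturb $s$ to $s+\varepsilon\tilde h$, and write $\E\tilde h_t=k^0_ts+k_t$ with $k_t\perp s$.
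Then $\int_0^1k_t\,dt=0$.
Let $x^\perp$ be the part of $\hat x$ orthogonal to $s$, and let $\zeta\coloneqq x_0+i\,s\cdot\hat x$.
The equation of the first block becomes
\[
\dot\zeta=\tfrac{i\pi}2(1+\varepsilon k^0)\zeta-\tfrac\pi2\varepsilon\,k\cdot x^\perp,\qquad\dot x^\perp=\tfrac\pi2\varepsilon x_0k,\qquad\zeta(0)=1,\quad x^\perp(0)=0.
\]
Variation of constants gives
\[
x_0(1)=-\frac\pi2\varepsilon\int_0^1k^0_t\,dt-\frac{\pi^2}8\varepsilon^2\int_0^1\!\!\int_0^1\mathcal K(t,t')\,k_t\cdot k_{t'}\,dt\,dt'+O(\varepsilon^3),
\]
where $\mathcal K(t,t')\coloneqq\sin(\frac\pi2\max\{t,t'\})\cos(\frac\pi2\min\{t,t'\})\in[0,1]$.
Since $k$ has mean zero, we may replace $\mathcal K$ by $\mathcal K-\frac12$, so the double integral is at most $\frac12\|k\|^2$.
Finally, $\vartheta=\frac\pi2-x_0(1)+O(\varepsilon^3)$.
Hence $D^2E[h,h]\ge\|\tilde h\|^2-\frac\pi4\|k\|^2\ge(1-\frac\pi4)\|\tilde h\|^2$.
\end{proof}

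\begin{lemma}[Transverse coercivity]\label{lem:J0}
For small $r$ and $h\perp\gamma'(r)$,
\[
\|h\|^2\le Cr^{-2(b+l+2)}\,D^2J_0(\gamma(r))[h,h].
\]
\end{lemma}
\begin{proof}
Write $D^2J_0(\gamma(r))[h,h]=\mathcal N^2$ with $\mathcal N\ge0$.
Adding a multiple of $\gamma'(r)$ to $h$ does not change $\mathcal N$, by \eqref{eq:null}, and does not decrease $\|h\|$.
The $s$-component of $\gamma'(r)$ is a constant tangent vector with first coordinate $1$.
So we may replace the orthogonality condition by the condition that the first coordinate of $\bar h$ vanishes.
Let $\bar w\in\R^n$ be the next $n$ coordinates of $\bar h$.
Then $|\bar h|\le C|\bar w|$, because $\bar h\perp s$ and the last coordinate of $s$ is at least $1/2$.

Write $h_u=(h^f,h^w)$ and $(\zeta_t^f,\zeta_t^w)\coloneqq\int_0^t\E(h_u)_{t'}\,dt'$.
At $\gamma(r)$ we have $D^2J_0=D^2E+\delta|\beta'(U)|D^2Q_0$.
Lemma~\ref{lem:E} therefore gives
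\[
\|\tilde h\|+\|D\cR_0[h]\|+|\Pi\zeta_1^f-\zeta_1^w|\le C\mathcal N.
\]
The variation of $(\rho,w)$ in the direction $h$ is $(0,\bar w)+O(|\tilde h|)$.
Hence
\[
D\cR_0[h]=r^b\bigl(h^f-r^{-1}Df(\xi(t/r))\zeta_t^f,\ h^w-r^2\bar w\bigr)+O(|\tilde h|),
\]
and consequently
\begin{equation}\label{eq:lin}
\|h^f-r^{-1}Df(\xi(t/r))\zeta_t^f\|+\|h^w-r^2\bar w\|\le Cr^{-b}\mathcal N.
\end{equation}

Taking the expectation of the first expression in \eqref{eq:lin}, we see that $\zeta^f$ solves the linearized equation along $\xi(t/r)$, with zero initial value and a source of $L^2$ norm at most $Cr^{-b}\mathcal N$.
By admissibility, the fundamental matrix is $O(r^{-l})$.
Thus $\sup_t|\zeta_t^f|\le Cr^{-b-l}\mathcal N$, which gives
\[
\|h^f\|\le Cr^{-b-l-1}\mathcal N,\qquad|\zeta_1^w|\le Cr^{-b-l}\mathcal N.
\]
Integrating the second expression in \eqref{eq:lin} gives $|\zeta_1^w-r^2\bar w|\le Cr^{-b}\mathcal N$.
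So $|\bar w|\le Cr^{-b-l-2}\mathcal N$, and \eqref{eq:lin} gives the same bound for $\|h^w\|$.
All components of $h$ are now estimated.
\end{proof}

\subsection{Verification of the valley criterion}
\begin{proof}[Proof of Proposition~\ref{prop:verify}]
All derivatives of $\xi$ are bounded.
So \eqref{eq:gamma} gives
\[
\|u\|_\infty\le Cr,\qquad\|\partial_ru\|_\infty\le Cr^{-1},\qquad\|\gamma'\|_\infty\le Cr^{-2},\qquad\|\gamma''\|_\infty\le Cr^{-4}.
\]
Also $\|\gamma'\|\ge1$.
This proves (V1), since $A\ge9$.

Let $Z\coloneqq\iint\rho^K$.
Formula \eqref{eq:J} can be written as $\Jt=\frac12+J_0+J_1+J_2$, where
\begin{align*}
J_1\coloneqq{}&\beta(U-\delta Q_0-\delta Z)-\beta(U-\delta Q_0),\\
J_2\coloneqq{}&\iint\bigl(\tfrac12|u|^2-g(u)\bigr)+\tfrac2\pi(\psi-\id)(\tfrac\pi2-\vartheta)-\bigl(1-\tfrac2\pi\bigr)(\psi-\id)(U)\\
&+\beta(U-\delta Q)-\beta(U-\delta Q_0-\delta Z).
\end{align*}
In what follows, derivatives are evaluated at $\gamma(r)$ and measured as forms on $\cH$.
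The first two derivatives of $U$, $\vartheta$, $Q$, $Q_0$ and $Z$ are bounded.

The quantities $u$, $z$, $U$ and $\frac\pi2-\vartheta=-U$ are uniformly $O(r)$.
By \eqref{eq:flat}, the functional $Q-Q_0-Z$ and its first two derivatives are $O(r^{2K})$.
By \eqref{eq:flat} again and the chain rule,
\[
\|DJ_2\|+\|D^2J_2\|\le Cr^{2K}.
\]
The functional $J_1$ is $Z$ times a smooth function of $(U,Q_0,Z)$, so
\[
\|DJ_1\|+\|D^2J_1\|\le Cr^{K-2}.
\]
These two bounds and Lemma~\ref{lem:J0} give (V2).
Together with \eqref{eq:null} they give $\|D\Jt(\gamma)\|+\|H_r\gamma'\|\le Cr^{K-4}$, which implies (V3).

Finally, $J_0(\gamma(r))=0$ and $J_1(\gamma(r))=\beta(U-\delta r^K)-\beta(U)$, where $|dU/dr|\le\|u\|\,\|\partial_ru\|\le C$.
Hence
\[
\frac d{dr}\Jt(\gamma(r))=\delta Kr^{K-1}|\beta'(U-\delta r^K)|+O(r^K).
\]
This exceeds $r^K$ for small $r$, which is (V4).
\end{proof}

\subsection{Proof of the main results}
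It remains to choose $f$.

\begin{lemma}[A universal field with admissible orbits]\label{lem:universal}
For every $n$ there exist $N$, $f$ and $l$ with the following property.
For each continuous $c\colon[0,\infty)\to\B$ there are an admissible orbit $\xi$ and an increasing homeomorphism $\varsigma$ of $[0,\infty)$ such that
\[
\varsigma(T)\le\log(1+T),\qquad|\Pi\xi(T)-c(\varsigma(T))|\le\tfrac14e^{-\varsigma(T)}\qquad(T\ge0).
\]
\end{lemma}
We derive this from \cite{BP} in Appendix~\ref{sec:app}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f$ and $l$ from Lemma~\ref{lem:universal}, and construct $v$ and $\ell$ as in Section~\ref{sec:network}.
Given $c$, take the orbit $\xi$ from the lemma and the data determined by $\xi_0=\xi(0)$.
Assumption~\ref{ass:main} and assertions (1) and (2) follow from Lemma~\ref{lem:hess}, Proposition~\ref{prop:margin} and Lemma~\ref{lem:min}.

By Proposition~\ref{prop:verify}, we can apply Proposition~\ref{prop:valley} to \eqref{eq:gamma}.
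Fix a small $r_0$, and let $\mathcal U$ be a small ball around $\Law\gamma(r_0)$.
Since $\gamma(r_0)$ depends only on $t$, every lift of a point of $\mathcal U$ is close to $\gamma(r_0)$ in $\cH$.
Every training trajectory from $\mathcal U$ therefore satisfies
\[
\dist\bigl(\eta(\tau),\iota(\Pi\xi(1/r(\tau)))\bigr)\le Cr(\tau),
\]
where $1/r(\tau)$ increases strictly to infinity and $1/r(\tau)\le2/r_0+\tau$.
Put $\sigma(\tau)\coloneqq\varsigma(1/r(\tau))$.
Then $\sigma(\tau)\le\log(C+\tau)$ and $r(\tau)\le2e^{-\sigma(\tau)}$.
Since $\iota$ is Lipschitz on $\{|w|\le3/4\}$, assertion (3) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (1), fix a point of $\Gamma$.
Since $\Gamma$ is compact and connected, for each $j$ there is a closed polygon through this point whose edges are shorter than $1/j$ and whose vertices form a $1/j$-dense subset of $\Gamma$.
Let $c$ traverse the $j$th polygon during $[j-1,j]$.
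The limit set of $c$ is $\Gamma$, and Theorem~\ref{thm:main} gives the claim.

For (2), let $c(\sigma)\coloneqq\min\{\frac12,\alpha(\sigma)+e^{-\sigma/2}\}e_1$.
Then $\eta(\tau)\to\iota(0)$.
For large $\tau$ we have $\sigma(\tau)\le\tau$, and hence
\[
\dist(\eta(\tau),\iota(0))\ge|c(\sigma(\tau))|-Ce^{-\sigma(\tau)}\ge\alpha(\sigma(\tau))\ge\alpha(\tau).\qedhere
\]
\end{proof}

\section{Examples, sharpness, and limitations}\label{sec:examples}
\subsection{A lower bound for positive margin}
Nonconvergence alone does not require Lemma~\ref{lem:universal}.
Take $n=N=2$, $f(\xi)=(-\xi_2,\xi_1)$, $l=0$ and $\xi_0=(1/2,0)$, so that $A=9$.
At $\epsilon=1$, training winds forever around a circle of global minimizers.
For this model the length of the trajectory blows up at least polynomially as the margin decreases to zero.

\begin{proposition}[Length of convergent trajectories]\label{prop:length}
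For the model above, there is an initial datum of width one, analytic in depth, with the following property.
For $\epsilon=1+a$ with $a>0$ small, the margin is $a$, and the training trajectory converges and has length at least $C^{-1}a^{-1/198}$.
\end{proposition}
\begin{proof}
Start at $\gamma(r_0)$, with $r_0$ small and independent of $a$.
Convergence follows from Proposition~\ref{prop:margin} and \cite[Theorem 1.1]{Isobe}.
The gradient is the one for $\epsilon=1$ plus $a\Theta$.
As long as $r^{22A}\ge a$, the extra term contributes $O(r^{22A}\|h\|)$ to \eqref{eq:trans} and $O(r^{21A})$ to \eqref{eq:tang}.
Both errors are absorbed in Step 4 of the proof of Proposition~\ref{prop:valley}.
So the solution stays within $r^{15A}$ of $\gamma(r)$ while $r$ decreases from $r_0$ to $a^{1/198}$.

Two coordinates of the mean $\iint\Theta$ then stay close to $\xi(1/r)$, which makes $(a^{-1/198}-r_0^{-1})/2\pi$ turns around a circle of radius $1/2$.
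The mean is a $1$-Lipschitz function on $\cM$, and the claim follows.
\end{proof}

\subsection{Gradient inequalities and the role of depth}
If a \L{}ojasiewicz--Simon inequality holds near one $\omega$-limit point of a trajectory, the usual finite-length argument shows that the trajectory converges.
Hence, in Corollary~\ref{cor:main}(1) with $\Gamma$ not a point, the inequality of \cite[Theorem 5.1]{Isobe} fails at every point of $\iota(\Gamma)$ and for every exponent.

The phenomenon is caused by infinite depth.
The trajectory from the center of $\mathcal U$ has width one at all times, because \eqref{eq:flow} preserves functions of $t$ alone.
On the other hand, an Euler discretization of the same network with finitely many layers and neurons has an analytic, coercive objective on a Euclidean space, so all its trajectories converge \cite{Loj}.

\subsection{Limitations}
Our network and loss are designed for the purpose.
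The results show that the general convergence theorem cannot be extended to $a_R\ge0$, and they make no claim about a particular architecture used in practice.
We have not studied the constructed model for $\epsilon<1$, and we do not know which infinite-dimensional continua occur in Proposition~\ref{prop:compact}.
The exponent in Proposition~\ref{prop:length} is not optimized.

\appendix
\section{Technical proofs}\label{sec:app}
\begin{proof}[Proof of Lemma~\ref{lem:diff}]
The states lie in a fixed ball, on which regularity gives $\|D_x^iv\|\le C_i(1+|\theta|)$.
So the coefficients $t\mapsto\E\|D_x^iv(X_t,\Theta_t)\|$ are bounded in $L^1(I)$, while all derivatives of $v$ that involve $\theta$ are bounded.
The Gronwall inequality, applied first to the state equation and then to the costate equation, gives
\[
\sup_t|X_t^\Theta-X_t^{\Theta'}|+\sup_t|\varpi_t^\Theta-\varpi_t^{\Theta'}|\le C\|\Theta-\Theta'\|_1
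\]
uniformly on $\supp\mu_0$.
With \eqref{eq:G}, this proves (1).

The state depends smoothly on $\Theta\in\cV$, by the implicit function theorem for its integral equation.
Its variation in the directions $h_1,\dots,h_j$ solves the linearized equation with zero initial value.
Each source term is the expectation of some $D_x^iD_\theta^kv$ applied to $i$ lower-order variations and $k$ of the directions, with every direction used once.
By induction and the Gronwall inequality, this variation is bounded by
\[
C\sum_{\mathcal P}\prod_{B\in\mathcal P}\iint\prod_{i\in B}|h_i|,
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$.
The chain rule gives the same bound for the loss term.
For $j\le3$, H\"older's inequality yields (2).

For (3), differentiate $\iint G[\Theta+\varepsilon h](t,\Theta+\varepsilon h)\cdot h$ at $\varepsilon=0$.
By (1), the dependence through the square brackets contributes $O(\|h\|_1^2)$.
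\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:universal}]
We use the universal polynomial initial value problem of Bournez and Pouly \cite{BP}.
Their theorem provides one polynomial vector field with the following property: for all continuous $\phi\colon\R\to\R$ and $\varepsilon\colon\R\to(0,\infty)$, it has an integral curve $y$, defined on all of $\R$, whose first coordinate satisfies $|y_1-\phi|\le\varepsilon$ everywhere.

The product of $n$ copies is a polynomial field $f_0$ depending only on $n$.
For each $c$ it has a global integral curve $y$ such that
\[
|\bar y(\sigma)-c(\sigma)|\le\tfrac14e^{-\sigma}\qquad(\sigma\ge0),
\]
where $\bar y=\Pi_0y$ and $\Pi_0$ selects $n$ fixed coordinates.
Put $\kappa\coloneqq(1+|y|^2)^{-1}$ and $\hat y\coloneqq\kappa y$.
With $k\coloneqq\deg f_0$, the map $\hat f(\hat y,\kappa)\coloneqq\kappa^kf_0(\hat y/\kappa)$ is polynomial.

Let $\chi(T)\coloneqq(1+T)^{-1}$, and solve $\varsigma'=\chi\,\kappa(\varsigma)^k$ with $\varsigma(0)=0$.
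Then $\varsigma$ is strictly increasing and $\varsigma(T)\le\log(1+T)$.
It is unbounded, since otherwise $\varsigma'\ge C^{-1}\chi$, which is not integrable.
Evaluate $\bar y$, $\hat y$ and $\kappa$ at $\varsigma(T)$.
The resulting curve $\xi\coloneqq(\bar y,\hat y,\kappa,\chi)$ solves
\[
\bar y'=\chi\,\Pi_0\hat f,\qquad\hat y'=\chi\bigl(\kappa\hat f-2(\hat y\cdot\hat f)\hat y\bigr),\qquad\kappa'=-2\chi\kappa\,\hat y\cdot\hat f,\qquad\chi'=-\chi^2 .
\]
This defines a polynomial field $f$ that is independent of $c$.
The curve $\xi$ stays in $[-1,1]^N$, and $|\Pi\xi|=|\bar y|\le3/4$.

In the linearized equation, the modulus of the last coordinate $\zeta_\chi$ is nonincreasing.
The vector $\zeta$ of the other coordinates satisfies $|\zeta'|\le C_f\chi|\zeta|+C_f|\zeta_\chi|$, where $C_f$ depends only on $f$.
By the Gronwall inequality, the fundamental matrix is $O((1+T)^{C_f+1})$.
So $\xi$ is admissible with $l\coloneqq\lceil C_f\rceil+1$.
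\end{proof}

\end{document}
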